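\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tE}{\tilde{\mathsf{E}}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\ones}{\mathsf{1}}
\newcommand{\Rsp}{\mathsf{R}}
\newcommand{\Nsp}{\mathsf{N}}
\newcommand{\Dom}{\mathsf{D}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\clJ}{\mathcal{J}}
\newcommand{\clK}{\mathcal{K}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clM}{\mathcal{M}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\clU}{\mathcal{U}}
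\newcommand{\clY}{\mathcal{Y}}
\newcommand{\clZ}{\mathcal{Z}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Proof of the Dual Characterization of Observability\\
for White Noise Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the theorem of Kim and Mehta that a hidden Markov
model is observable exactly when a certain backward stochastic differential
equation (BSDE) is controllable. The setting is theirs: a Feller process on a
compact space, a continuous observation function, additive white noise, and a
well-posed BSDE. We give a short proof that does without the Zakai equation,
the It\^o--Wentzell formula and relative entropy. For inputs built from
exponential martingales, the BSDE is solved by separation of variables. These
inputs suffice to identify the adjoint of the control operator with the
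likelihood of the observations. They also show that the algebraic description
of the controllable space is exact for a finite state space, holds up to
closure for a bounded generator, and can fail otherwise.
Table~\ref{tb:comparison} compares the new proof with the original one.
\end{abstract}

\section{Introduction}

We study the observability of a Markov process $X$ on a compact space when a
function of $X$ is measured in additive white noise. The question is whether
the law of the measurement process $Z$ determines the law of $X_0$.

For a deterministic linear system, the corresponding question is answered by
the controllability of a dual system \citep{kalman}. For hidden Markov models,
observability was defined in probabilistic terms by \citet{vanhandel}.
\citet{km19} found a dual system, which is a backward stochastic differential
equation (BSDE). Their main result, Theorem~1 of that paper, is the equivalence
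of three properties: the BSDE is controllable; the adjoint of its solution
operator is injective; and the filtered observation function determines the
prior. They deduce that these properties agree with van Handel's definition.

Their proof pairs a general solution of the BSDE with the measure-valued
solution of the Zakai equation, and differentiates the pairing by the
It\^o--Wentzell formula of \citet{krylov}. The link with van Handel's
definition comes from the relative entropy formula of \citet{clark}. The later
accounts \citep{thesis,km24a} are also built on the duality between the BSDE
and the Zakai equation. \citet{mehta26} develops a counterpart by linear
algebra, in discrete time with finite state and observation spaces.

The contributions of this paper are the following:
\begin{enumerate}
\item A simpler proof of the theorem, under the original assumptions
(Secs.~\ref{sec:notation} and~\ref{sec:ctrl}). The only solutions of the BSDE
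that appear are, up to a constant, products of a scalar martingale and a
deterministic function. Thus the scalar product rule replaces all stochastic
calculus for random measures and random fields.
\item The computation of the adjoint directly as the likelihood of $Z$. The
equivalence with van Handel's definition then needs no separate argument.
\item A necessary and sufficient condition under which the algebraic test of
\citet[Theorem~2]{km19} describes the closure of the controllable space.
\end{enumerate}

Several ingredients are borrowed. The combination of exponential martingales
with a deterministic backward equation is the classical device for proving
uniqueness for the Zakai equation; see \citet{bensoussan} and
\citet[Ch.~4]{bain}. Here it is used to construct solutions of the BSDE. The
use of the Hahn--Banach theorem and the Jordan decomposition follows
\citet[Sec.~3]{vanhandel}, who describes observable functions through
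expectations given $X_0$. The recovery of the likelihood from the filter by a
scalar linear equation is as in \citet{km19}. Our formula for the adjoint is
equivalent to their Proposition~1. It can also be read as the unbiasedness of
the estimator in the duality principle of \citet{km24b}. What is new is its
derivation.

Sec.~\ref{sec:background} recalls linear duality and Sec.~\ref{sec:model} sets
up the model. The results are stated in Sec.~\ref{sec:main} and specialized to
Markov chains in Sec.~\ref{sec:finite}. Sec.~\ref{sec:conclusion} concludes.
The proofs are in the Appendix, where \ref{pf:explicit}--\ref{pf:main} make up
the proof of the main theorem.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{The two proofs side by side}\label{tb:comparison}
\medskip
\begin{tabular}{p{0.24\textwidth}p{0.33\textwidth}p{0.33\textwidth}}
 & \textbf{\citet{km19}} & \textbf{This paper}\\ \hline
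Solutions of the BSDE & General random fields & Explicit products \eqref{eq:ansatz}\\ \hline
Auxiliary equation & Zakai equation (stochastic, measure-valued) & Equation \eqref{eq:bilinear} (deterministic)\\ \hline
Differentiation rule & It\^o--Wentzell formula & Scalar product rule\\ \hline
Link to P-observability & Relative entropy formula & Read off from \eqref{eq:likelihood}\\ \hline
\end{tabular}
\end{table}

\section{Background: Duality in linear systems}\label{sec:background}

Let $\clL$ be a bounded operator from a Hilbert space $\clH$ of inputs to a
Banach space $\clY$ with dual $\clY^\dagger$. Its adjoint
$\clL^\dagger:\clY^\dagger\to\clH$ is defined by
$\langle\clL^\dagger\mu,w\rangle=\mu(\clL w)$. The null space
$\Nsp(\clL^\dagger)$ consists of the functionals that vanish on the range
$\Rsp(\clL)$. So the Hahn--Banach theorem gives
\begin{equation}\label{eq:HB}
\Rsp(\clL)\text{ is dense in }\clY\quad\iff\quad\Nsp(\clL^\dagger)=\{0\}.
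\end{equation}
For $\clL u=\int_0^Te^{A^\top t}H^\top u_t\ud t$, the adjoint sends $x_0$ to the
output $He^{At}x_0$, and \eqref{eq:HB} is Kalman's duality.

In any application of \eqref{eq:HB}, the work lies in identifying
$\clL^\dagger$. For this, it is enough to evaluate $\clL$ on a \emph{total}
family of inputs, that is, one whose orthogonal complement is $\{0\}$. We will
choose a family for which the dual system can be solved by hand.

\section{Problem Formulation}\label{sec:model}

\subsection{Model \& notation}\label{sec:notation}

Fix a horizon $T>0$. The model $(\clA,h)$ has two parts:
\begin{enumerate}
\item The state $X$ is a Feller process with right-continuous paths in a
compact space $\bS$. Its generator $\clA$ has domain
$\Dom(\clA)\subset C(\bS)$, and $\clA\ones=0$ for the constant function $\ones$.
\item The observation is
\[
Z_t=\int_0^th(X_s)\ud s+W_t,
\]
where $h:\bS\to\R^m$ is continuous and $W$ is a standard Wiener process
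independent of $X$.
\end{enumerate}
The Feller property and the continuity of $h$ are implicit in \citet{km19},
where $\clA$ and $h$ act on $C(\bS)$. They are spelled out in
\citet[Sec.~2.1]{thesis}.

The dual of $C(\bS)$ is the space $\clM(\bS)$ of signed Radon measures, with
pairing $\mu(f)=\int f\ud\mu$. The probability measures form the subset
$\clP(\bS)$. We write $\sP^\mu$ and $\E^\mu$ when $X_0\sim\mu$, and $\E^x$ when
$X_0=x$. The filtration of $Z$ is $\clZ=\{\clZ_t\}$, and
$\pi^\mu_t(h)=\E^\mu(h(X_t)\mid\clZ_t)$ is taken in a progressively measurable
version. Note that $|\pi_t^\mu(h)|\le\|h\|_\infty$.

\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}[\citealp{vanhandel}]
The model is \emph{P-observable} if, for all $\mu,\nu\in\clP(\bS)$,
\begin{equation}\label{eq:P}
\sP^\mu|_{\clZ_T}=\sP^\nu|_{\clZ_T}\quad\Longrightarrow\quad\mu=\nu.\tag{P}
\end{equation}
\end{definition}

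We need three textbook facts. Throughout, $u:[0,T]\to\R^m$ denotes a
deterministic step function.

\paragraph{Change of measure:}
By Girsanov's theorem \citep[Sec.~3.3]{bain}, every $\sP^\mu$ is equivalent on
$\clZ_T$ to the measure $\tP$ under which $Z$ is a Wiener process. In
particular, all these measures have the same null sets, which we add to $\clZ$.
The \emph{likelihood}
\[
\rho^\mu_t:=\frac{\mathrm{d}\sP^\mu|_{\clZ_t}}{\mathrm{d}\tP|_{\clZ_t}}
=\tE(\rho_T^\mu\mid\clZ_t)
\]
is positive. It is a conditional expectation of the Girsanov exponential, so
$\tE|\rho_t^\mu|^2\le e^{T\|h\|_\infty^2}$.

\paragraph{Exponential martingales:}
Put
\[
M^u_t:=\exp\Big(\int_0^tu_s^\top\ud Z_s-\frac12\int_0^t|u_s|^2\ud s\Big)
=1+\int_0^tM_s^uu_s^\top\ud Z_s.
\]
The variables $M_T^u$ are total in $L^2(\clZ_T,\tP)$. Indeed, let $\xi$ be
orthogonal to all of them. Then each vector $(Z_{t_1},\dots,Z_{t_n})$ has the
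same finite moment generating function under $\xi^+\ud\tP$ as under
$\xi^-\ud\tP$. So these two measures agree on $\clZ_T$, and $\xi=0$.

\paragraph{Feynman--Kac formula:}
For $q\in C(\bS)$, the operator $\clA+q$ with domain $\Dom(\clA)$ generates the
strongly continuous semigroup
$e^{t(\clA+q)}f(x)=\E^x\big(f(X_t)\exp\int_0^tq(X_s)\ud s\big)$ on $C(\bS)$; see
\citet[Sec.~III.19]{rogers} and \citet[Theorem~III.1.3]{engel}. Apply this on
each interval where $u$ is constant, starting from $\ones\in\Dom(\clA)$. It
follows that the deterministic equation
\begin{equation}\label{eq:bilinear}
-\dot g_t=\clA g_t+(u_t^\top h)\,g_t,\qquad g_T=\ones
\end{equation}
has a continuous, piecewise $C^1$ solution $g^u$ with values in $\Dom(\clA)$.
By the Markov property,
\begin{equation}\label{eq:FK}
g_0^u(x)=\E^x\exp\Big(\int_0^Tu_t^\top h(X_t)\ud t\Big).
\end{equation}

\section{Main result: Stochastic observability}\label{sec:main}

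\subsection{Function spaces}

Let $\clY=C(\bS)$. Let $\clU=L^2_\clZ([0,T];\R^m)$ be the space of
$\clZ$-progressive processes that are square integrable for
$\mathrm{d}t\ud\tP$. The input space is $\clH=\clU\times\R$, with inner product
\[
\langle(U,c),(U',c')\rangle=\tE\int_0^TU_t^\top U'_t\ud t+cc'.
\]
By It\^o's isometry, the map
\[
\clJ:\clH\to L^2(\clZ_T,\tP),\qquad\clJ(U,c):=c+\int_0^TU_t^\top\ud Z_t
\]
preserves inner products. It sends the \emph{exponential input} $(M^uu,1)$ to
$M_T^u$. Hence the exponential inputs are total in $\clH$.

\subsection{Controllability}\label{sec:ctrl}

The dual system of \citet{km19}, with input $(U,c)\in\clH$, is the BSDE
\begin{equation}\label{eq:BSDE}
-\mathrm{d}Y_t(x)=\big(\clA Y_t(x)+h^\top(x)(U_t+V_t(x))\big)\ud t
-V_t^\top(x)\ud Z_t,\qquad Y_T=c\ones.
\end{equation}
We keep their standing assumption that it is \emph{well-posed}: there is a
unique solution $(Y,V)\in L^2_\clZ([0,T];\clY\times\clY^m)$, and
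\[
\clL:\clH\to\clY,\qquad\clL(U,c):=Y_0
\]
is a bounded linear operator. Their first condition is controllability:
\begin{equation}\label{eq:O1}
\Rsp(\clL)\text{ is dense in }\clY.\tag{O1}
\end{equation}

For an exponential input, the variables $x$ and $\omega$ separate. The proof is
in Appendix~\ref{pf:explicit}.

\begin{proposition}\label{prop:explicit}
For $(U,c)=(M^uu,1)$, the BSDE \eqref{eq:BSDE} is solved by
\begin{equation}\label{eq:ansatz}
Y_t=\ones+M_t^u\,(g_t^u-\ones),\qquad V_t=M_t^u\,(g_t^u-\ones)\,u_t.
\end{equation}
In particular, $\clL(M^uu,1)=g_0^u$.
\end{proposition}

\subsection{Observability}

These solutions show that the adjoint is the likelihood, up to the isometry
$\clJ$. The proof is in Appendix~\ref{pf:adjoint}.

\begin{proposition}\label{prop:adjoint}
For every $\mu\in\clP(\bS)$,
\begin{align}
\clJ\clL^\dagger\mu&=\rho_T^\mu,\label{eq:likelihood}\\
\clL^\dagger\mu&=\big(\rho^\mu\pi^\mu(h),\,1\big).\label{eq:adjoint}
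\end{align}
\end{proposition}

The product $\rho_t^\mu\pi_t^\mu(h)$ is the un-normalized filter of $h$. Thus
\eqref{eq:adjoint}, extended by linearity to $\clM(\bS)$, is the operator that
\citet{km19} describe through the Zakai equation. Their second condition is
\begin{equation}\label{eq:O2}
\Nsp(\clL^\dagger)=\{0\},\tag{O2}
\end{equation}
and their third is that, for all $\mu,\nu\in\clP(\bS)$,
\begin{equation}\label{eq:O3}
\pi_t^\mu(h)=\pi_t^\nu(h)\quad t\text{-a.e.},\ \sP^\mu\text{-a.s.}
\quad\Longrightarrow\quad\mu=\nu.\tag{O3}
\end{equation}
The next statement, proved in Appendix~\ref{pf:main}, combines their Theorem~1
and their Proposition~2.

\begin{theorem}[Observability]\label{thm:main}
For the model of Sec.~\ref{sec:notation}, with \eqref{eq:BSDE} well-posed, the
conditions \eqref{eq:O1}, \eqref{eq:O2}, \eqref{eq:O3} and \eqref{eq:P} are
equivalent.
\end{theorem}

\begin{remark}
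The proof uses only that $\clL$ is bounded and linear with
$\clL(M^uu,1)=g_0^u$. Exactly one such operator exists, whether or not the BSDE
is well-posed. It sends $(U,c)$ to the function
\[
x\mapsto\tE\big(\rho_T^{\delta_x}\,\clJ(U,c)\big).
\]
Indeed, this map is bounded for the supremum norm by the Cauchy--Schwarz
inequality. By \eqref{eq:mgf} below, it takes the values $g_0^u\in\clY$ on the
total family of exponential inputs, so it maps $\clH$ into $\clY$. With this
definition of $\clL$, Theorem~\ref{thm:main} holds without the well-posedness
assumption.
\end{remark}

\subsection{Test for observability}

This subsection is not needed for Theorem~\ref{thm:main}. Let $\clC$ be the
smallest subspace of $\clY$ such that
\begin{enumerate}
\item $\ones\in\clC$;
\item $h_if\in\clC$ for $f\in\clC$ and $1\le i\le m$, and $\clA f\in\clC$ for
$f\in\clC\cap\Dom(\clA)$.
\end{enumerate}
\citet[Theorem~2]{km19} state that $\Rsp(\clL)=\clC$. On an infinite state
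space, this needs the following qualification, proved in
Appendix~\ref{pf:test}.

\begin{theorem}\label{thm:test}
Under the assumptions of Theorem~\ref{thm:main},
$\overline{\clC}\subset\overline{\Rsp(\clL)}$. Equality holds if and only if
$\overline{\clC}$ is invariant under $e^{t\clA}$ for all $t\ge0$. In particular,
equality holds if $\clA$ is bounded, and $\Rsp(\clL)=\clC$ if $\bS$ is finite.
\end{theorem}

\begin{remark}
The closures are needed. For $\bS=[0,1]$, $\clA=0$ and $h(x)=x$, the space
$\clC$ consists of the polynomials, while $u\equiv1$ gives $g_0^u(x)=e^{Tx}$.

The invariance condition is also needed. Let $\bS=\R/\mathbb{Z}$, $X_t=X_0+t$
and $T=\frac12$. Let $h\ge0$ be smooth and nonzero, with support inside
$(0,\frac12)$. Every $f\in\clC$ is a constant plus a smooth function supported
in the support of $h$, so $f(0)=f(\frac12)$. But $u\equiv1$ gives
$g_0^u(0)>1=g_0^u(\frac12)$, so $g_0^u\in\Rsp(\clL)\setminus\overline{\clC}$.

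Both examples are well-posed: along the deterministic flow, \eqref{eq:BSDE} is
a family of scalar linear BSDEs whose coefficients are smooth in $x$.
\end{remark}

\section{Finite state-space case}\label{sec:finite}

Let $\bS$ have $d$ points. Then $\clY=\R^d$, the generator is a rate matrix $A$,
and \eqref{eq:BSDE} is a finite-dimensional linear BSDE, so all our assumptions
hold. With $B_i:=\operatorname{diag}(h_i)$, equation \eqref{eq:bilinear} is the
bilinear control system
\[
-\dot g_t=\Big(A+\sum_{i=1}^mu_{t,i}B_i\Big)g_t,\qquad g_T=\ones.
\]
By Proposition~\ref{prop:explicit} and totality, $\Rsp(\clL)$ is the span of the
states $g_0$ that this system can reach. By Theorems~\ref{thm:main}
and~\ref{thm:test}, the model is observable if and only if
\[
\operatorname{span}\big\{F_1\cdots F_n\ones:\ n\ge0,\
F_k\in\{A,B_1,\dots,B_m\}\big\}=\R^d.
\]
This is the test of \citet{vanhandel}, in the form that \citet{km19} obtained by
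adapting \citet{peng}. Here it appears as the classical span-reachability
criterion for bilinear systems \citep{dalessandro}.

\section{Conclusion and Future Directions}\label{sec:conclusion}

One explicit family of solutions determines the solution operator of the dual
BSDE and shows that its adjoint is the likelihood. The equivalence of the four
notions of observability follows from this. Compactness was used to bound $h$
and to identify the dual of $C(\bS)$. An extension to non-compact spaces with
unbounded $h$ would need substitutes for both, and is not attempted here.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{pf:explicit}

Drop the superscript $u$. The pair \eqref{eq:ansatz} is adapted and square
integrable. It satisfies $Y_T=\ones$, $Y_0=g_0$, $\clA Y_t=M_t\clA g_t$ and
$U_t+V_t=M_tg_tu_t$. For each fixed $x$, the product rule and
\eqref{eq:bilinear} give
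\[
-\mathrm{d}Y_t=-M_t\dot g_t\ud t-(g_t-\ones)\ud M_t
=\big(\clA Y_t+h^\top(U_t+V_t)\big)\ud t-V_t^\top\ud Z_t.
\]
This is \eqref{eq:BSDE}.\qed

\subsection{Proof of Proposition~\ref{prop:adjoint}}\label{pf:adjoint}

Substitute $\mathrm{d}Z_t=h(X_t)\ud t+\mathrm{d}W_t$ in the exponent of $M_T^u$
and average over $W$, which is independent of $X$. By \eqref{eq:FK},
\begin{equation}\label{eq:mgf}
\tE(\rho_T^\mu M_T^u)=\E^\mu(M_T^u)
=\E^\mu\exp\Big(\int_0^Tu_t^\top h(X_t)\ud t\Big)=\mu(g_0^u).
\end{equation}
By Proposition~\ref{prop:explicit} and the isometry,
\[
\mu(g_0^u)=\big\langle\clL^\dagger\mu,(M^uu,1)\big\rangle
=\tE\big((\clJ\clL^\dagger\mu)\,M_T^u\big).
\]
Since the $M_T^u$ are total, \eqref{eq:likelihood} follows.

Now let $U$ be a bounded adapted step process, so that
$\E^\mu\int_0^TU_t^\top\ud W_t=0$. By \eqref{eq:likelihood}, and then by
conditioning on $\clZ_t$,
\[
\big\langle\clL^\dagger\mu,(U,c)\big\rangle=\E^\mu\big(\clJ(U,c)\big)
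=c+\E^\mu\int_0^TU_t^\top h(X_t)\ud t
=c+\tE\int_0^TU_t^\top\rho_t^\mu\pi_t^\mu(h)\ud t.
\]
Such $U$ are dense in $\clU$, and $\rho^\mu\pi^\mu(h)\in\clU$. This proves
\eqref{eq:adjoint}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The equivalence of \eqref{eq:O1} and \eqref{eq:O2} is \eqref{eq:HB}. Taking
$u=0$ in Proposition~\ref{prop:explicit} gives $\ones\in\Rsp(\clL)$. So a measure
in $\Nsp(\clL^\dagger)$ has total mass zero, and by the Jordan decomposition it
is a multiple of $\mu-\nu$ with $\mu,\nu\in\clP(\bS)$. Therefore \eqref{eq:O2},
\eqref{eq:P} and \eqref{eq:O3} say, respectively, that $\mu=\nu$ follows from
\[
\text{(a) }\ \clL^\dagger\mu=\clL^\dagger\nu,\qquad
\text{(b) }\ \rho_T^\mu=\rho_T^\nu,\qquad
\text{(c) }\ \pi^\mu(h)=\pi^\nu(h)\ \text{ in }\clU.
\]
It suffices to show that these three statements are equivalent.

By \eqref{eq:likelihood}, (a) and (b) are equivalent, because $\clJ$ is
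injective. If they hold, then $\rho_t^\mu=\rho_t^\nu>0$ for each $t$, and
dividing by this factor in \eqref{eq:adjoint} gives (c).

Suppose that (c) holds. Insert \eqref{eq:adjoint} in \eqref{eq:likelihood} and
condition on $\clZ_t$ to get
\[
\rho_t^\mu=1+\int_0^t\rho_s^\mu\,\pi_s^\mu(h)^\top\ud Z_s,
\]
and likewise for $\nu$. Subtracting the two equations gives
$\tE|\rho_t^\mu-\rho_t^\nu|^2\le\|h\|_\infty^2\int_0^t
\tE|\rho_s^\mu-\rho_s^\nu|^2\ud s$. Gronwall's inequality yields (b).\qed

\subsection{Proof of Theorem~\ref{thm:test}}\label{pf:test}

For $a\in\R^m$, write $G_s^a=e^{s(\clA+a^\top h)}$. We use the Dyson--Phillips
series \citep[Theorem~III.1.10]{engel}:
\begin{equation}\label{eq:dyson}
G_s^a=\sum_{n\ge0}Q_n(s),\qquad Q_0(s)=G_s^0,\qquad
Q_{n+1}(s)f=\int_0^sG^0_{s-r}\big((a^\top h)\,Q_n(r)f\big)\ud r,
\end{equation}
where $\|Q_n(s)\|\le(s\|a^\top h\|_\infty)^n/n!$.

Let $\clK_t$ be the closed span of the functions
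$G_{s_1}^{a_1}\cdots G_{s_n}^{a_n}\ones$ with $s_1+\dots+s_n\le t$. For $t=T$
these functions are exactly the $g_0^u$, because $G_s^0\ones=\ones$. So
$\clK_T=\overline{\Rsp(\clL)}$, by Proposition~\ref{prop:explicit} and the
totality of the exponential inputs.

\paragraph{Step 1:}
Put $\clK=\bigcap_{t>0}\clK_t$, a closed subspace containing $\ones$. If
$f\in\clK$ and $0<s<t$, then $G_s^af\in G_s^a\clK_{t-s}\subset\clK_t$. As
$s\downarrow0$,
\[
\frac{G_s^af-G_s^0f}{s}\to(a^\top h)f\quad\text{by \eqref{eq:dyson}},
\qquad\quad
\frac{G_s^0f-f}{s}\to\clA f\quad\text{if }f\in\Dom(\clA).
\]
These limits lie in every $\clK_t$. Thus $\clK$ has the properties that define
$\clC$, and $\overline{\clC}\subset\clK\subset\clK_T$.

\paragraph{Step 2:}
The space $\overline{\clC}$ is invariant under multiplication by each $h_i$. If
it is also invariant under every $G_s^0$, then \eqref{eq:dyson} makes it
invariant under every $G_s^a$, and so $\clK_T\subset\overline{\clC}$.
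Conversely, if $\overline{\clC}=\clK_T$, then Step~1 gives
$G_s^0\overline{\clC}\subset G_s^0\clK\subset\clK_T=\overline{\clC}$ for $s<T$,
and hence for all $s$.

\paragraph{Step 3:}
If $\clA$ is bounded, it preserves $\overline{\clC}$, and so does the power
series $e^{t\clA}$. If $\bS$ is finite, then $\clA$ is bounded and every
subspace of $\clY$ is closed.\qed

\end{document}
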